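# Quadrics and the Exponential Formula for Resolvents of Monotone Operators

Claude

*Autonomous unpublished manuscript*

Let $f$ be a Legendre function on an infinite-dimensional reflexive Banach space. Assume that, locally in $U=\operatorname{int}\operatorname{dom}f$, it is uniformly totally convex and has a uniformly continuous gradient. We prove that the exponential formula for resolvents relative to $f$ holds for small times, for every maximal monotone operator $A$ with a zero in $U$ and every initial point in $U\cap\operatorname{cl}(\operatorname{dom}A)$, if and only if the graph of $f$ lies on a quadric. For every other such $f$, the formula can fail even weakly, and the associated evolution equation can have two integral solutions with the same initial value.

*Keywords:* Bregman distance, exponential formula, Legendre function, monotone operator, quadric, resolvent

*2020 Mathematics Subject Classification:* Primary 47H05, 47H20; Secondary 46B07, 52A41

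## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, $f:X\to(-\infty,+\infty]$ is a Legendre function, and $U=\operatorname{int}\operatorname{dom}f$. The resolvent relative to $f$ of a monotone operator $A:X\to2^{X^*}$ is $\operatorname{Res}^f_A=(\nabla f+A)^{-1}\circ\nabla f$; see [4]. Butnariu, Reich and Sabach [6] studied the limit of $\operatorname{Res}^f_{\lambda A}$ as $\lambda\to\infty$ under a range condition which, for general $U$, we write as
$$\nabla f\big(U\cap\operatorname{cl}(\operatorname{dom}A)\big)\subset\operatorname{ran}(\nabla f+\lambda A),\qquad\lambda>0.\tag{1}$$
They noted that for $f=\frac12\|\cdot\|^2$ on a Hilbert space this is the range condition of semigroup theory.

In that theory the condition serves to construct a semigroup by the Crandall–Liggett exponential formula [7]. We ask for which $f$ it still does so, that is, when the limit
$$\lim_{n\to\infty}\big(\operatorname{Res}^f_{(t/n)A}\big)^n x,\qquad x\in U\cap\operatorname{cl}(\operatorname{dom}A),\tag{2}$$
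exists. These iterates form the Bregman proximal point method with a small step. They are also the implicit Euler scheme for the doubly nonlinear equation, or mirror flow,
$$\tfrac{d}{dt}\nabla f(u)+Au\ni0,\qquad u(0)=x.\tag{3}$$

Existence theorems for (3) under compactness assumptions go back to [10, 9, 1]; see [18] for a recent one. DiBenedetto and Showalter [9] proved uniqueness when one of the two operators is linear, continuous and self-adjoint and their sum is strictly monotone, and they gave particular examples of non-uniqueness. Uniqueness is also known for certain scalar diffusion equations [14]. The contraction theory in [2] concerns symmetric costs, whereas a symmetric Bregman distance with a smooth generator is quadratic (see, for instance, [19]). Exponential sensitivity of mirror descent to its initial point was shown in [20] for a specially constructed $f$.

We settle the question in infinite dimensions for the *regular* functions of Section 2.1. This class contains the functions commonly used in Bregman methods (cf. [15]), and in particular the powers of a uniformly convex and uniformly smooth norm.

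If the graph of a regular $f$ lies on a quadric, then (1) implies that (2) exists strongly for small $t$ (Theorem 3.1). Besides the classical case, this covers $\sqrt{1+\|x\|^2}$ and $-\sqrt{1-\|x\|^2}$ on a Hilbert space. For *every* other regular $f$ on an infinite-dimensional space, there are a maximal monotone operator with a zero and an initial point for which (2) fails to exist weakly at arbitrarily small times, and (3) has two integral solutions (Theorem 5.1).

Regularity is stronger than the pointwise total convexity used in [6]. Some restriction on the dimension is needed, since on the real line $A\circ(\nabla f)^{-1}$ is monotone and the classical theory applies. We do not claim divergence for subdifferentials, or for initial points in $\operatorname{dom}A$ itself.

The idea of the converse is as follows. If $f$ is not a quadric, then some small Bregman ball has a three-dimensional dual section which is not an ellipsoid. This yields a rotation whose period varies from orbit to orbit, so that an arbitrarily small initial difference becomes a large difference of phase. Dvoretzky's theorem supplies a clock which reads the phase after a long delay. We connect infinitely many such devices, running ever faster as $t\downarrow0$. Cascades accumulating at the initial time are familiar from transport equations [8].

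Section 2 collects preliminaries and Section 3 proves the convergence theorem. Section 4 constructs the components of the counterexample, Section 5 assembles them, and Section 6 draws the consequences.

## 2. Preliminaries

### 2.1. Some facts about regular Legendre functions.

Since $f$ is Legendre, $\operatorname{dom}\partial f=U$, and $f$ is strictly convex and Gâteaux differentiable on $U$ [3]. The Bregman distance is
$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
A closed, bounded and convex set $C\subset U$ is *regular* if $\nabla f$ is uniformly continuous on $C$ and
$$\nu_C(t):=\inf\{D(y,x):x,y\in C,\ \|x-y\|\ge t\}>0,\qquad t>0.$$
We call $f$ *regular* if every point of $U$ has a regular neighborhood. **From now on $f$ is regular.** For example, $\frac1s\|\cdot\|^s$ is regular when $s>1$ and $X$ is uniformly convex and uniformly smooth [21, Section 3.7].

On a regular set, $\nabla f$ and $D$ are bounded and uniformly continuous, and $D(y,x)\to0$ if and only if $\|y-x\|\to0$. The function $D(p,\cdot)$ is nondecreasing along rays from $p$. So if $C$ contains the ball of radius $t$ about $p$, then
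$$u\in U,\quad D(p,u)<\nu_C(t)\quad\Longrightarrow\quad\|u-p\|<t.\tag{4}$$

### 2.2. Orbits and integral solutions.

The *orbit* of $x$ with step $h$ is the sequence $u_n=(\operatorname{Res}^f_{hA})^nx$. We write $u^h(t)=u_{\lfloor t/h\rfloor}$. If $p\in U$ and $w\in Ap$, then the three point identity and monotonicity give
$$D(p,u_n)+D(u_n,u_{n-1})-D(p,u_{n-1})=\langle\nabla f(u_{n-1})-\nabla f(u_n),p-u_n\rangle\le h\langle w,p-u_n\rangle.\tag{5}$$
The inequality also holds when $p\notin U$.

Following Bénilan [5], we call a continuous curve $u$ in $U$ with $u(0)=x$ an *integral solution* of (3) if
$$D(p,u(t))-D(p,u(s))\le\int_s^t\langle w,p-u(\tau)\rangle\,d\tau\qquad(s\le t,\ p\in U,\ w\in Ap).\tag{6}$$

**Proposition 2.1** (cf. [4]). *If $A$ is maximal monotone and has a zero $o\in U$, then $\operatorname{Res}^f_{hA}$ is defined on all of $U$ for every $h>0$. In particular, (1) holds.*

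**Proof.** For $x\in U$, the operator $T=\partial f+hA-\nabla f(x)$ is maximal monotone by Rockafellar's sum theorem [16]. If $w\in Tu$, then $\langle w,u-o\rangle\ge D(u,x)-D(o,x)$, so $\langle w,u-o\rangle>0$ when $\|u\|$ is large. A maximal monotone operator with this property has a zero [16, Proposition 2]. □

### 2.3. Some facts about quadrics.

Put $\hat X=\mathbb R\times X\times\mathbb R$ and $\hat x=(1,x,f(x))$. We say that $f$ is a *quadric over* a nonempty open set $V\subset U$ if some nonzero symmetric bilinear form $Q$ on $\hat X$ satisfies $Q(\hat x,\hat x)=0$ for all $x\in V$. When $V=U$, we simply call $f$ a *quadric*. Let $\Sigma$ be the set of points of $U$ having no neighborhood over which $f$ is a quadric.

We shall use the following identity, which is closely related to Carnot's theorem on conics:
$$D(x_1,x_2)D(x_2,x_3)D(x_3,x_1)=D(x_2,x_1)D(x_3,x_2)D(x_1,x_3).\tag{7}$$

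**Proposition 2.2.**

(i) *If $f$ is a quadric over $V$, then $Q$ is unique up to a factor, and there is $\rho:V\to(0,\infty)$ such that*
$$\rho(x)D(y,x)=\rho(y)D(x,y),\qquad x,y\in V.\tag{8}$$
*Hence (7) holds on $V^3$.*

(ii) *If (7) holds on a product $V_1\times V_2\times V_3$ of nonempty open sets, then $f$ is a quadric over $V_1$.*

(iii) *The function $f$ is a quadric over every nonempty connected open subset of $U\setminus\Sigma$.*

**Proof.** The vectors $\hat x$, with $x$ in any nonempty open set, span $\hat X$: second differences give $(0,0,1)$, and first differences then give $\{0\}\times X\times\{0\}$. Let $T_x$ be the linear functional on $\hat X$ with $T_x(\hat y)=D(y,x)$. Its kernel is spanned by $\hat x$ and the vectors $(0,v,\langle\nabla f(x),v\rangle)$.

(i) Differentiating $Q(\hat x,\hat x)=0$ along lines shows that $Q(\hat x,\cdot)$ vanishes on $\ker T_x$. Thus $Q(\hat x,\cdot)=\rho(x)T_x$, and symmetry gives (8). If $\rho$ vanished at one point, it would vanish everywhere, and then $Q=0$. This proves uniqueness. By (8), $\rho$ has constant sign, which we may take to be positive.

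(ii) Fix $c\in V_3$ and put $\rho(x)=D(x,c)/D(c,x)$. Then (8) holds for $x\in V_1\setminus\{c\}$ and $y\in V_2\setminus\{c\}$. Consequently, if $\sum a_i\hat x_i=0$ with $x_i\in V_1\setminus\{c\}$, then $\sum a_i\rho(x_i)T_{x_i}$ vanishes at all these $\hat y$, and so is zero.

Hence $\hat x\mapsto\rho(x)T_x$ extends to a bilinear form on $\hat X$. Its symmetric part $Q$ satisfies $Q(\hat x,\hat x)=0$ and $Q(\hat x,\hat x')>0$ for distinct $x,x'\in V_1\setminus\{c\}$. The equality extends to $c$, if $c\in V_1$, by continuity along a line.

(iii) This follows from the uniqueness in (i). □

### 2.4. A form of Dvoretzky's theorem.

We write $|\cdot|$ for Euclidean norms and use two classical facts [13].

- (Dvoretzky) Every infinite-dimensional Banach space contains, for each $n$, a subspace $2$-isomorphic to $\ell_2^n$.
- (Milman) Given $n$ and $\varepsilon>0$, every $1$-Lipschitz function on a Euclidean unit sphere of sufficiently large dimension oscillates by less than $\varepsilon$ on the sphere of some $n$-dimensional subspace.

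**Proposition 2.3.** *Let $E$ be a Lipschitz function on an infinite-dimensional Banach space $Y$, and let $W$ be a finite-dimensional subspace. There are a function $G:W\times[0,\infty)\to\mathbb R$ and uniformly bounded linear maps $I_n:\mathbb R^n\to Y$ such that $\operatorname{dist}(I_n\eta,W)\ge|\eta|$ and*
$$E(w+I_n\eta)-G(w,|\eta|)\to0$$
*uniformly for bounded $w$ and $\eta$.*

**Proof.** Take almost Euclidean subspaces in a closed complement of $W$. Apply Milman's theorem successively to the functions $\eta\mapsto E(w+\sigma\eta)$, where $(w,\sigma)$ runs through a finite $1/n$-net of $\{\|w\|\le n,\ 0\le\sigma\le n\}$. This gives $I_n$. By the Arzelà–Ascoli theorem, a subsequence of $E(w+\sigma I_ne_1)$ converges locally uniformly to a function $G$. Restrict the corresponding maps to subspaces and renumber them. □

## 3. A Strong Convergence Theorem for Iterated Resolvents

This section needs neither maximality of $A$ nor any assumption on the dimension.

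**Theorem 3.1.** *Let $f$ be a regular Legendre function which is a quadric. Let $A$ be a monotone operator satisfying (1), and let $x\in U\cap\operatorname{cl}(\operatorname{dom}A)$. Then there is $T>0$ such that, as $h\to0$, the curves $u^h$ converge strongly and uniformly on $[0,T]$ to an integral solution of (3). Any $T$ will do if all orbits of $x$ lie in one regular set. Any two integral solutions of (3) agree on their common interval of definition.*

**Proof.** *Claim 1: For some $T>0$ and all small $h$, the set $u^h([0,T])$ lies in a fixed regular set $C$.* Let $C$ be a regular ball of radius $3R$ about $x$, and put $\nu=\nu_C(R)$. Choose $p$ and $w\in Ap$ with $\|p-x\|<R$ and $D(p,x)<\nu/2$. If $\|u_{n-1}-p\|<R$, convexity gives
$$D(u_n,u_{n-1})\ge(\nu/R)\,(\|u_n-u_{n-1}\|-R)_+ .$$
When $h\|w\|\le\nu/R$, it follows from (5) that $D(p,u_n)\le D(p,u_{n-1})+2Rh\|w\|$. Take $T$ with $4RT\|w\|\le\nu$. Induction and (4) give $\|u_n-p\|<R$ for $nh\le T$.

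The rest of the convergence proof applies to any $T$ and $C$ as in Claim 1. We have $\rho(u)=\rho(y)D(u,y)/D(y,u)$ for $u\ne y$. Using two different points $y$, we see that $\rho$ and $1/\rho$ are bounded and uniformly continuous on $C$. By (8), the function $S(u,v)=D(u,v)/\rho(u)$ is symmetric.

Let $(u_i)$ and $(v_j)$ be the orbits of $x$ with small steps $h$ and $k$, up to time $T$. Put
$$\delta_i=h\rho(u_i),\quad\delta'_j=k\rho(v_j),\quad\tau_i=\sum_{l=1}^i\delta_l,\quad\tau'_j=\sum_{l=1}^j\delta'_l,\quad\bar\delta=\max(h,k)\sup_C\rho .$$

*Claim 2: For every $\varepsilon>0$ there is $K$, independent of $h$ and $k$, such that*
$$S_{ij}:=S(u_i,v_j)\le\varepsilon+K\big[(\tau_i-\tau_j')^2+\bar\delta(\tau_i+\tau_j')\big].\tag{9}$$
By (4) and (5), with $p\in\operatorname{dom}A$ near $x$, we have $u^h(t)\to x$ as $t\to0$, uniformly in $h$. Since $S$ is bounded on $C\times C$, some $K$ works whenever $ij=0$.

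Now use (5) with $p=v_j$ and $w=(\nabla f(v_{j-1})-\nabla f(v_j))/k$. Applying the three point identity to the right-hand side gives
$$\frac{D(v_j,u_i)-D(v_j,u_{i-1})}{h}+\frac{D(u_i,v_j)-D(u_i,v_{j-1})}{k}\le0 .$$
Division by $\rho(u_i)\rho(v_j)$ yields Kobayashi's recursion [12],
$$S_{ij}\le\frac{\delta_j'S_{i-1,j}+\delta_iS_{i,j-1}}{\delta_i+\delta_j'} .$$
Averaging the bracket in (9) in this way increases its first term by $\delta_i\delta_j'$ and decreases its second term by $2\bar\delta\delta_i\delta'_j/(\delta_i+\delta'_j)\ge\delta_i\delta'_j$. So (9) follows by induction.

*Claim 3: The curves $u^h$ converge.* Put $\tau^h(t)=\int_0^t\rho(u^h)$, which equals $\tau_{\lfloor t/h\rfloor}+O(h)$, and let $y^h=u^h\circ(\tau^h)^{-1}$. By (9), $\|y^h(\tau)-y^k(\tau')\|\to0$ uniformly as $h,k,|\tau-\tau'|\to0$.

Since $(\tau^h)^{-1}(\tau)=\int_0^\tau1/\rho(y^h)$, the inverses of $\tau^h$ and $\tau^k$ become uniformly close on their common domain. These maps are uniformly bi-Lipschitz, so $\tau^h-\tau^k\to0$ uniformly on $[0,T]$. Therefore $u^h$ converges uniformly to a continuous curve in $C\cap\operatorname{cl}(\operatorname{dom}A)$. Summing (5) gives (6).

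*Claim 4: Integral solutions are unique.* Let $v$ be one. On a short interval, $v$ and the orbits stay in a regular ball. Regard $S_i=S(u_i,v)$ as a function of $\tau'=\int_0^t\rho(v)$. Taking $p=u_i$ in (6) gives, as above, the inequality $dS_i/d\tau'\le(S_{i-1}-S_i)/\delta_i$ in integrated form.

The functions $\varepsilon+K[(\tau_i-\tau')^2+\bar\delta\tau_i]$ satisfy the reverse inequality. For large $K$ they dominate $S_i$ when $i=0$ or $\tau'=0$, and hence everywhere, by induction on $i$. The argument of Claim 3 now shows that $u^h\to v$ on the short interval. Thus any two integral solutions agree initially and remain in $\operatorname{cl}(\operatorname{dom}A)$. Restarting at the last time up to which this is true completes the proof. □

## 4. Some Auxiliary Constructions

In this section and the next, $\dim X=\infty$ and $f$ is not a quadric. By Proposition 2.2(iii), $\Sigma\neq\emptyset$. After translating, subtracting an affine function and scaling the norm, we may assume that $0\in\Sigma$, that $\nabla f(0)=0$, and that the closed unit ball $\mathbb B$ is regular.

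### 4.1. Flats and gates.

A *flat* is a closed affine subspace $L$. We write $\vec L$ for its direction, $L^\perp$ for the annihilator of $\vec L$, and $\|\xi\|_L$ for the norm of $\xi|_{\vec L}$. For $L$ meeting $\operatorname{int}\mathbb B$, put
$$g_L(\xi)=\max\{\langle\xi,u\rangle-f(u):u\in L\cap\mathbb B\},$$
and let $P_L\xi=\nabla g_L(\xi)$ be the maximizer. Then $P_L\nabla f(u)=u$ for $u\in L\cap\mathbb B$. The optimality conditions give
$$\nu_{\mathbb B}(\|P_L\xi-P_L\xi'\|)\le\langle\xi-\xi',P_L\xi-P_L\xi'\rangle\le2\|\xi-\xi'\|_L.\tag{10}$$
So the maps $P_L$ have a common modulus of continuity. The case $L=X$ shows that $\nabla f$ is a homeomorphism of $\operatorname{int}\mathbb B$ onto an open set.

Fix $r>0$ with $10r<\nu_{\mathbb B}(1/2)$. By (4), there is an open neighborhood $O$ of $0$ such that
$$o,x\in O,\quad D(o,u)\le D(o,x)\quad\Longrightarrow\quad\|u\|\le\tfrac12,\quad\|\nabla f(u)\|\le r.\tag{11}$$
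All flats below meet $O$. If $\|\xi\|_L\le4r$, then $P_L\xi\in\operatorname{int}\mathbb B$ by (10). Using the uniform continuity of $\nabla f$, we obtain a nondecreasing function $\mu$, positive on $(0,\infty)$ and independent of $L$, such that
$$\nabla f(P_L\xi)-\xi\in L^\perp,\qquad\langle\xi-\xi',P_L\xi-P_L\xi'\rangle\ge\mu(\|\xi-\xi'\|_L)\tag{12}$$
whenever $\|\xi\|_L,\|\xi'\|_L\le4r$.

Let $L'\subset L$ be finite-dimensional flats. A *gate from $L$ to $L'$* is a continuous monotone map $B:X\to X^*$ which vanishes on $L'\cap\mathbb B$ and satisfies $\langle Bu,u-p\rangle>0$ for $u\in L\setminus L'$ and $p\in L'\cap\mathbb B$. A *trajectory* is a continuous curve $u:[0,\infty)\to L\cap\mathbb B$ with
$$\tfrac d{dt}\nabla f(u)|_{\vec L}=-Bu|_{\vec L}.$$
If it starts at $P_L\xi$, where $\|\xi\|_L\le4r$, then $u(t)=P_L(\xi-\int_0^tBu)$.

For $p\in L'\cap\mathbb B$, the chain rule for $g_L$ gives $\frac d{dt}D(p,u)=-\langle Bu,u-p\rangle\le0$. Hence every trajectory has a cluster point in $L'$, and therefore converges to it. We call this limit its *endpoint*.

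**Lemma 4.1.** *Let $B$ be a gate from $L$ to $L'$, let $y\in L$ and let $\varepsilon>0$. There is $\eta>0$ with the following property. Suppose that $0<\tau\le\eta$, $(u_n)\subset\frac12\mathbb B$, $\|u_0-y\|\le\eta$, and*
$$D(p,u_n)-D(p,u_{n-1})\le\tau\big(\langle Bp,p-u_n\rangle+\eta-\eta^{-1}d(u_n,L)\big)\tag{13}$$
*for all $n\ge1$ and $p\in L\cap\mathbb B$. Then some $u_n$ with $n\tau\le1/\eta$ is within $\varepsilon$ of the endpoint of a trajectory from $y$.*

**Proof.** Suppose that there are counterexamples with $\eta\to0$. Summing (13) shows that every time interval of length $\sqrt\eta$ contains an iterate at distance $O(\sqrt\eta)$ from $L$. Let $u_n$ be such an iterate, or $u_0$, and let $p\in L$ be nearest to it. Then (13) gives
$$D(p,u_l)\le o(1)+\mathrm{const}\cdot(l-n)\tau,\qquad l\ge n .$$
So the step functions approach $L$ uniformly and are asymptotically equicontinuous. A subsequence converges locally uniformly to a continuous curve $u$ in $L\cap\frac12\mathbb B$, with $u(0)=y$ and
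$$D(p,u(t))-D(p,u(s))\le\int_s^t\langle Bp,p-u\rangle .$$

Take $p=u(s)+\lambda v$, with $v\in\vec L$ and $\lambda>0$ small. The left-hand side is at least $\lambda\langle\nabla f(u(s))-\nabla f(u(t)),v\rangle$. Divide by $\lambda(t-s)$, and let first $t\downarrow s$ and then $\lambda\downarrow0$. Doing this for $v$ and $-v$ shows that $\nabla f(u)|_{\vec L}$ has the continuous right derivative $-Bu|_{\vec L}$. So $u$ is a trajectory. At some finite time it is within $\varepsilon/2$ of its endpoint, which is a contradiction. □

### 4.2. A gate which transports two points.

**Lemma 4.2.** *For every $\beta>0$ there is $\kappa=\kappa(\beta)\in(0,r]$, and for every $\beta>0$ and $\delta\in(0,r]$ there is $\epsilon>0$, with the following property.*

*Let $L$ be a hyperplane in a finite-dimensional flat $L^+$. Let $z\in L\cap O$ and $\|\xi\|\le r$, and suppose that $b=\xi-\nabla f(z)$ lies in $L^\perp$ and has $\|b\|_{L^+}\ge\beta$. Let $\|d_0\|\le\kappa$ and $\|d_1-d_0\|\le\epsilon$. Then there is $\zeta\in d_1-d_0+\mathbb Rb$ with $\|\zeta\|\le\delta$ such that, for each $\eta>0$, some gate $B$ from $L^+$ to $L$ satisfies:*

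(i) *every trajectory from $P_{L^+}(\xi+i\zeta)$ ends within $\eta$ of $P_L(\xi+d_i)$, for $i=0,1$;*

(ii) *$B$ vanishes on $\{u\in L:|\langle d_0,u-z\rangle|\le2\kappa\}$.*

**Proof.** Write $P=P_{L^+}$ and $\Delta=\mu(\beta/3)$. The function $\chi(\theta)=\langle b,P(\xi-\theta b)-z\rangle$ is nonincreasing and vanishes at $1$. By (12),
$$\chi(1/3)-\chi(2/3)\ge3\Delta,\qquad\chi(2/3)\ge3\Delta .$$
Using (10), choose $\kappa$ so small that
$$|\langle b,P(\xi+d_0-\theta b)-z\rangle-\chi(\theta)|+2\kappa\le\Delta/4\quad\text{for all }\theta.$$
Put
$$\psi_i^\lambda(\theta)=\langle\lambda b-d_0,\,P(\xi+d_i-\theta b)-z\rangle,\qquad\Psi(\theta)=\sup_{\theta'\ge\theta}\psi_0^{1/3}(\theta').$$
Then $|\Psi-\chi/3|\le\Delta/4$. Fix $n$ with $2r/(3n)\le\delta/2$, and divide $[1/3,2/3]$ into $n$ equal parts. On one of them, say $[s,s']$, the function $\Psi$ drops by at least $\Delta/(2n)$.

Choose $\theta_-\in[s,s')$ with $\psi_0^{1/3}(\theta_-)=\Psi(s)$. Let $\lambda\in(\theta_-,s')$ be the last point at which $\psi_0^{1/3}=\frac12(\Psi(s)+\Psi(s'))$. Put
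$$a=\lambda b-d_0,\qquad c=\psi_0^\lambda(\lambda).$$
The difference $\psi_0^\lambda-\psi_0^{1/3}$ is nonincreasing, and is nonnegative at $\lambda$. Hence $c\ge3\Delta/4>2\kappa$, and
$$\psi_0^\lambda\le c\ \text{ on }[\lambda,\infty),\qquad\psi_0^\lambda(\theta_-)\ge c+\tfrac{\Delta}{4n},\qquad\psi_0^\lambda\le c-\tfrac\Delta{4n}\ \text{ on }[s',\infty).$$

By (10), we can choose $\epsilon\le\delta/2$ so that $|\psi_1^\lambda-\psi_0^\lambda|<\Delta/(4n)$. The last point $\lambda'$ at which $\psi_1^\lambda=c$ then lies in $[s,s']$. Set $\zeta=d_1-d_0-(\lambda'-\lambda)b$, so that $\|\zeta\|\le\delta$.

Fix $i$ and let $F(m,\theta)=\langle a,P(\xi+i\zeta-ma-\theta b)-z\rangle-c$. By construction, $F(1,0)=0$ and $F(1,\theta)\le0$ for $\theta\ge0$. Moreover, $F$ is nonincreasing in $m$, and $F(m,0)>0$ for $0\le m<1$ by (12). For $\omega>0$, define
$$Bu=\omega(\langle a,u-z\rangle-c)_+\,a+\langle b,u-z\rangle\, b .$$
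This is a gate satisfying (ii). A trajectory from $P(\xi+i\zeta)$ has the form $u=P(\xi+i\zeta-ma-\theta b)$, where
$$\dot m=\omega F(m,\theta)_+,\qquad\dot\theta=\langle b,u-z\rangle,\qquad m(0)=\theta(0)=0 .$$

While $\theta\ge0$, the value of $m$ cannot exceed $1$. If $\theta=0$ and $0\le m\le1$, then $\lambda\dot\theta\ge c-2\kappa>0$. Hence $\theta\ge0$ and $m\le1$ at all times.

For any $m_0<1$, the function $F$ has a positive lower bound on some rectangle $[0,m_0]\times[0,\theta_0]$. Since $|\dot\theta|\le4r$, the value of $m$ passes $m_0$ if $\omega$ is large. The endpoint is $P_L(\xi+i\zeta-m(\infty)a)$, and $\xi+i\zeta-a\in\xi+d_i+L^\perp$. So (i) holds for large $\omega$. □

### 4.3. A gate which separates two points.

The essential feature of the next lemma is that the size $\delta$ of the output does not depend on the size $\epsilon$ of the input.

**Lemma 4.3.** *Let $\Lambda$ be an infinite-dimensional flat and let $z,x_1,x_2,x_3\in\Lambda\cap O$. Suppose that (7) fails, that the functionals $w_j=\nabla f(x_j)-\nabla f(z)$ are linearly independent on $\vec\Lambda$, and that $D(z,x_j)=H$ for $j=1,2,3$, where $2H<\mu(\kappa/4)$ and $0<\kappa\le r$. Then there is $\delta\in(0,r]$ with the following property.*

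*Let $\epsilon>0$ and $\|\zeta\|\le\delta$. Let $L^-\subset N\subset\Lambda$ be finite-dimensional flats with $z\in L^-$ and $w_j\in(L^-)^\perp$. Then there are a finite-dimensional flat $L$ with $N\subset L\subset\Lambda$, functionals $d_0,d_1\in(L^-)^\perp$, and a gate $B$ from $L$ to $L^-$ such that:*

(i) *$\|d_0\|_L\le\kappa/2$ and $0<\|d_1-d_0\|_L\le\epsilon$;*

(ii) *the endpoint $y$ of any trajectory from $P_L(\nabla f(z)+d_i)$ satisfies $\nabla f(y)\in\nabla f(z)+m\zeta+(L^-)^\perp$, with $m>1$ if $i=0$ and $m=0$ if $i=1$;*

(iii) *$B$ vanishes on $\{u\in L^-:|\langle\zeta,u-z\rangle|\le2\delta\}$.*

**Proof.** Consider, on the dual of $\vec\Lambda$, the function
$$E(d)=g_\Lambda(\nabla f(z)+d)-g_\Lambda(\nabla f(z))-\langle d,z\rangle .$$
It is nonnegative, convex and Lipschitz, and its gradient $P_\Lambda(\nabla f(z)+d)-z$ is uniformly continuous. If $\|d\|_\Lambda=\kappa/2$, then $E(d)\ge\langle d/2,\nabla E(d/2)\rangle>2H$ by (12). Hence
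$$E(d)\le2H\quad\Longrightarrow\quad\|d\|_\Lambda<\kappa/2.\tag{14}$$

Apply Proposition 2.3 with $W=\{\sum\alpha_jw_j:\alpha\in\mathbb R^3\}$, obtaining $G(\alpha,\sigma)$. For $q=(\alpha,\eta)$, we also write $G(q)=G(\alpha,|\eta|)$. This function is convex. Its gradient is bounded and uniformly continuous, uniformly in the dimension of $\eta$, and the gradients of the approximating functions converge to it uniformly on bounded sets.

By (12) and (14), the set $\{G<2H\}$ is bounded and $G$ is strictly convex there. On this set, $\nabla G$ vanishes only at $0$, and the partial derivative $G_\sigma$ is positive for $\sigma>0$ and zero for $\sigma=0$.

*Step 1: A rotation with nonconstant period.* Let $K_\sigma=\{\alpha:G(\alpha,\sigma)\le H\}$. The basis vectors $e_j$ lie on $\partial K_0$, because $E(w_j)=D(z,x_j)$. Moreover,
$$\nabla_\alpha G(e_i,0)\cdot(e_i-e_j)=\langle w_i-w_j,x_i-z\rangle=D(x_i,x_j).$$
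If $K_0$ were an ellipsoid, mapping it affinely onto a ball would show that these numbers have the form $c_is_{ij}$ with $s_{ij}=s_{ji}$. Then (7) would hold. So $K_0$ is not an ellipsoid. Since $K_\sigma\to K_0$, we can fix $\sigma_0>0$ such that $G(0,\sigma_0)<H$ and $K=K_{\sigma_0}$ is not an ellipsoid either.

We now use a converse of Archimedes' theorem on spherical zones (for measures with uniform projections, compare [17]). Suppose that a probability measure on $K$ makes each nonzero linear function $v\cdot\alpha$ uniformly distributed on its range over $K$. With the barycenter as origin, the support function of $K$ is then the square root of three times the variance of $v\cdot\alpha$. So $K$ is an ellipsoid.

Apply this to the normalization of the measure $G_\sigma|\nabla_\alpha G|^{-1}dS$ on $\partial K$, and choose a unit vector $v$ whose distribution is not uniform. By the coarea formula, its density is proportional to
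$$\Theta(s)=\oint_{\Gamma_s}\frac{G_\sigma\,dl}{|v\times\nabla_\alpha G|},\qquad\Gamma_s=\partial K\cap\{v\cdot\alpha=s\}.$$
Hence there is an interior value $s_*$ such that $\Theta$ is not constant in any neighborhood of $s_*$.

Choose a small vector $\pi_0\in\mathbb R^3$ so that $\ell=G_\sigma+\pi_0\cdot\nabla_\alpha G$ is nonconstant on $\Gamma_{s_*}$, and so that $|\pi_0\cdot\nabla_\alpha G|\le\frac15\min_{\Gamma_{s_*}}G_\sigma$ on $\{G\le H\}$. Write the extreme values of $\ell$ on $\Gamma_{s_*}$ as $\ell(\alpha^\pm)=c\pm4\Delta$. Then
$$0<4\Delta<c,\qquad|\pi_0\cdot\nabla_\alpha G|\le c/4\ \text{ on }\{G\le H\}.$$

*Step 2: A model system and the choice of $\delta$.* Let $\Omega$ be a skew-symmetric matrix acting on $\eta$, and let $e$ be a unit vector. Put $J(\alpha,\eta)=(v\times\alpha,\Omega\eta)$, $\pi=(\pi_0,e)$ and $R(q)=\pi\cdot\nabla G(q)$. For $0\le\gamma\le1$, consider
$$\dot q=-(J+\gamma)\nabla G(q).\tag{15}$$
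Both $G$ and $\sigma=|\eta|$ are nonincreasing along solutions. While $\eta\ne0$, we have
$$\eta(t)=\exp\big(-\theta(t)(\Omega+\gamma)\big)\eta(0),\qquad\theta(t)=\int_0^tG_\sigma/\sigma .$$
We call $\theta$ the *clock*. The equations for $(\alpha,\sigma,\theta)$ do not involve $\Omega$.

Suppose that $\gamma=0$, $\sigma=\sigma_0$ and $\alpha(0)\in\Gamma_s$, with $s$ an interior value. Then $\alpha$ stays on the $C^1$ curve $\Gamma_s$ and follows a continuous nonvanishing tangent field. So the solution is unique. As a function of the clock, $\alpha$ has period $\Theta(s)/\sigma_0$.

Fix $\theta_0>0$ so that every such solution starting sufficiently near $\alpha^-$ has $\ell<c-3\Delta$ for $|\theta|\le\theta_0$. Put $M=\max_{\{G\le H\}}G_\sigma$, and fix $C\ge1$ with $M/(C\theta_0)<c/4$. From now on, $\|\Omega\|\le C$. Let $q^+$ be the solution with $\gamma=0$ and $q^+(0)=(\alpha^+,\sigma_0e)$, and let $-t_0$ be the time at which its clock is $-2\theta_0$.

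We claim that there are $t_1,\epsilon_0>0$, independent of $\Omega$, $e$ and the dimension, such that every $C^1$ curve $q$ satisfies
$$|q(-t_0)-q^+(-t_0)|\le\epsilon_0,\quad\int_{-t_0}^{t_1}|\dot q+J\nabla G(q)|\le3\epsilon_0\quad\Longrightarrow\quad R(q)>c+3\Delta\ \text{ on }[0,t_1].\tag{16}$$
Indeed, $R(q^+(0))=c+4\Delta$, and the speed of $q^+$ is uniformly bounded. So $R(q^+)>c+\frac72\Delta$ on a fixed interval $[0,t_1]$.

Now let $\epsilon_0\to0$. Then $|\eta|\to\sigma_0$ uniformly. By the Arzelà–Ascoli theorem and uniqueness, $\alpha$ and the increments of $\theta$ converge to those of $q^+$. Finally, $\exp(\theta\Omega)\eta$ varies by at most $3\epsilon_0$. Since $\|\Omega\|\le C$, it follows that $q-q^+\to0$ uniformly, at a rate independent of $\Omega$ and $e$. This proves (16).

Let $C_0$ bound the norms of the maps $(\alpha,\eta)\mapsto\sum\alpha_jw_j+I_n\eta$. Fix $\lambda>0$ and $\epsilon_1>0$ with
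$$\lambda<\Delta t_1,\qquad\lambda|\pi|\le\epsilon_0,\qquad|\pi|\epsilon_1\le\Delta,\qquad(C+1)(t_0+t_1)\epsilon_1\le\epsilon_0.$$
Choose $\delta\le\min(r,\lambda\Delta/2)$ so small that changing $\xi$ by at most $\delta$ changes any $P_L\xi$ by at most $\epsilon_1/(2C_0)$. This is the constant of the lemma.

*Step 3: Two nearby initial points.* Now let $\epsilon,\zeta,L^-$ and $N$ be given. Choose $s$ very near $s_*$ with $\Theta(s)\ne\Theta(s_*)$, and choose $\tilde\alpha\in\Gamma_s$ near $\alpha^-$. Run the undamped motions backwards from $\alpha^+$ and $\tilde\alpha$, as functions of the clock.

Their periods differ. So their polar angles, about an axis parallel to $v$ through the interior of both curves, coincide at arbitrarily remote clock values. We thus obtain $\theta_*>2\theta_0$ and points $\alpha^0\in\Gamma_{s_*}$ and $\alpha^1\in\Gamma_s$ with $0<C_0|\alpha^1-\alpha^0|\le\epsilon$, which reach $\alpha^+$ and $\tilde\alpha$, respectively, at clock value $\theta_*$. Let $t_*$ be the time taken by the first motion, and put
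$$q_i=(\alpha^i,\ \sigma_0\exp(\theta_*\Omega)e),\qquad i=0,1.$$

By compactness and the uniqueness of the undamped motions, we can fix $\gamma>0$, independently of $\Omega$ and $e$, so that:

- $\gamma(t_0+t_1)\sup|\nabla G|\le\epsilon_0$;
- every solution of (15) from $q_0$ has $\theta<\theta_*-\theta_0$ up to time $t_*-t_0$, and is then within $\epsilon_0/2$ of $q^+(-t_0)$;
- every solution from $q_1$ has $\ell<c-2\Delta$ while $|\theta-\theta_*|\le\theta_0$.

Along these solutions,
$$R=\pi_0\cdot\nabla_\alpha G+G_\sigma\,k(\theta_*-\theta)\le\ell,\qquad k(\theta)=e\cdot\exp(\theta\Omega)e .$$
Choose $\theta_1$ so that $G_\sigma<c/4$ whenever $G\le H$ and $\sigma\le\sigma_0\exp(-\gamma\theta_1)$.

Now let $\Omega$ generate rotations of $l$ orthogonal planes with frequencies $Cj/l$, $1\le j\le l$, and let $e$ have components of equal length in these planes. Then
$$k(\theta)=\frac1l\sum_{j=1}^l\cos\frac{Cj\theta}l\ \longrightarrow\ \frac{\sin C\theta}{C\theta}$$
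locally uniformly as $l\to\infty$. Fix $l$ so that $M|k(\theta)|<c/4$ for $\theta_0\le|\theta|\le\theta_*+\theta_1$. Outside the window $|\theta-\theta_*|\le\theta_0$, we then have $R\le c/2<c-2\Delta$. Therefore
$$R\le c-2\Delta\quad\begin{cases}\text{at all times, on solutions from }q_1,\\ \text{up to time }t_*-t_0,\text{ on solutions from }q_0.\end{cases}\tag{17}$$
Also, $\dot G=-\gamma|\nabla G|^2$, so all these solutions tend to $0$ uniformly.

*Step 4: The gate.* For large $n$, restrict $I_n$ to a $2l$-dimensional subspace whose image annihilates $\vec L^-$, and lift this restriction linearly to a map $I:\mathbb R^{2l}\to X^*$. Put
$$\mathcal I(\alpha,\eta)=\sum\alpha_jw_j+I\eta,\qquad d_i=\mathcal Iq_i,\qquad a=\mathcal I\pi-\zeta/\lambda .$$
Let $L$ be a finite-dimensional flat between $N$ and $\Lambda$ on whose direction the $w_j$ are independent. Since $E(d_0)\to H$, assertion (i) follows from (14) when $n$ is large.

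Choose finitely many $\phi_j\in X^*$ whose common kernel in $\vec L$ is $\vec L^-$. For $\gamma'>0$, define
$$Bu=\mathcal I(J+\gamma)\mathcal I^*(u-z)+(\langle a,u-z\rangle-c)_+\,a+\gamma'\sum_j\langle\phi_j,u-z\rangle\phi_j .$$
Each term is monotone, and $2\delta/\lambda\le\Delta<c$. So $B$ is a gate satisfying (iii).

A trajectory from $P_L(\nabla f(z)+d_i)$ has the form $u=P_L(\nabla f(z)+\mathcal Iq+m\zeta+\phi)$, where $\phi(t)\in(L^-)^\perp$ is $O(\gamma't)$, and
$$\dot q=-(J+\gamma)\mathcal I^*(u-z)-\lambda\dot m\,\pi,\qquad\lambda\dot m=(\langle a,u-z\rangle-c)_+,\qquad q(0)=q_i,\quad m(0)=0 .$$
It remains to arrange that $m(\infty)>1$ for $i=0$ and $m\equiv0$ for $i=1$.

The norm $\|a\|_\Lambda$ is bounded independently of $n$, and $D(z,u(t))$ is nonincreasing. Hence there is $\epsilon_2>0$ such that, if $\|\mathcal Iq+m\zeta+\phi\|_L\le\epsilon_2$ at some time, then $\langle a,u-z\rangle<c$ at all later times. Fix $T\ge t_*+t_1$ so that $C_0|q(T)|\le\epsilon_2/2$ for all solutions of (15) from $q_1$.

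On $[0,T]$, the curve $q$ stays in a ball independent of $n$, $L$ and $\gamma'$. Let $0<\epsilon_3\le\epsilon_1/2$. First take $n$ large. Next enlarge $L$ to contain $P_\Lambda(\nabla f(z)+\mathcal Iq)$ for all $q$ in a fine finite net of this ball, so that $P_L$ and $P_\Lambda$ agree at the corresponding points. Finally take $\gamma'$ small. By (10), we obtain $\|\phi\|\le\epsilon_3$ on $[0,T]$, and
$$|\mathcal I^*(u-z)-\nabla G(q)|\le\begin{cases}\epsilon_3&\text{while }m=0,\\ \epsilon_1&\text{while }m\le1.\end{cases}\tag{18}$$

Within $[0,T]$, up to the first time at which $\langle a,u-z\rangle\ge c$, the curve $q$ solves (15) with an error of at most $(C+1)\epsilon_3$. If $\epsilon_3$ is small, the Arzelà–Ascoli theorem shows that $q$ is as close as we please to a solution from $q_i$. Also,
$$\langle a,u-z\rangle\le R(q)+|\pi|\epsilon_3+\Delta .$$
By (17), that first time is therefore later than $T$ if $i=1$, and later than $t_*-t_0$ if $i=0$. For $i=1$, the choice of $T$ gives $m\equiv0$.

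Let $i=0$, and suppose that $m\le1$ throughout. At time $t_*-t_0$, the point $q$ is within $\epsilon_0$ of $q^+(-t_0)$. On $[t_*-t_0,t_*+t_1]$, the damping, the error (18) and the term $\lambda\dot m\pi$ each contribute at most $\epsilon_0$ to $\int|\dot q+J\nabla G(q)|$. By (16), on $[t_*,t_*+t_1]$ we have
$$\langle a,u-z\rangle\ge R(q)-|\pi|\epsilon_1-\Delta>c+\Delta .$$
Hence $\lambda m(\infty)\ge\Delta t_1>\lambda$, which is a contradiction. This proves (ii). □

### 4.4. A chain of flats.

**Lemma 4.4.** *There are $x\in O$, positive numbers $\beta_k,H_k$ with $2H_k<\mu(\kappa(\beta_k)/4)$, and flats $M_0\subset N_1\subset M_1\subset N_2\subset\cdots$ with $\dim N_k=6k$ and $\dim M_k=6k+1$, such that the following hold for each $k\ge1$. Here $\xi=\nabla f(x)$, $z_k=P_{M_{k-1}}\xi$ and $z_k'=P_{N_k}\xi$.*

(a) *We have $z_k,z_k'\in O$ and*
$$d(x,M_k)<1/k,\qquad\|\xi-\nabla f(z_k')\|_{M_k}>\beta_k,\qquad\|\nabla f(z_k')-\nabla f(z_k)\|<\kappa(\beta_k)/2 .$$

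(b) *There are $x_{k1},x_{k2},x_{k3}\in N_k\cap O$ which violate (7) and satisfy $D(z_k,x_{kj})=H_k$, and for which the functionals $w_{kj}=\nabla f(x_{kj})-\nabla f(z_k)$ lie in $M_{k-1}^\perp$ and are linearly independent on $\vec N_k$.*

**Proof.** We describe the flats as affine hulls of initial segments of an affinely independent sequence $y_0,y_1,\dots$. By compactness and uniqueness of the maximizer, $P_L\xi$ depends continuously on $\xi$ and on the points spanning $L$.

*Claim 1: For fixed $k$, conditions (a) and (b) survive small perturbations of $x$ and the $y_i$.* This is clear for (a). For (b), mark perturbed objects with a tilde, and choose $\tilde w_j\in\tilde M_{k-1}^\perp$ near $w_{kj}$. The function $t\mapsto D(z_k,P_{N_k}(\nabla f(z_k)+tw_{kj}))$ is strictly increasing near $1$. So for suitable $t_j$ near $1$, the points $P_{\tilde N_k}(\nabla f(\tilde z_k)+t_j\tilde w_j)$ satisfy (b).

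*Claim 2: Let $x\in\Sigma\cap O$ and let $Y$ be a finite-dimensional subspace. There are distinct $q,q'\in\Sigma$, arbitrarily near $x$, with $\nabla f(q')-\nabla f(q)\in Y^\perp$.* Otherwise there is a small open ball $V$ about $\nabla f(x)$ in which each slice parallel to $Y^\perp$ contains at most one point of $\nabla f(\Sigma)$.

The open set $V\setminus\nabla f(\Sigma)$ is then dense in $V$. Restriction to $Y$ maps it openly, with connected fibers, onto a convex set, so it is connected. By Proposition 2.2(i), (iii) and continuity, (7) holds throughout $(\nabla f)^{-1}(V)$. By Proposition 2.2(ii), this contradicts $x\in\Sigma$.

*Claim 3: Suppose that the construction has reached $M_{k-1}$, with $x\in\Sigma\cap M_{k-1}\cap O$. After an arbitrarily small perturbation, it can be continued to $M_k$, with $x\in\Sigma\cap M_k\cap O$.* Apply Claim 2 with $Y=\vec M_{k-1}$, and put $b=\nabla f(q')-\nabla f(q)$. Choose a flat $N$ through $q$, of dimension $6k$, with $Y\subset\vec N\subset\ker b$. Then $q'\notin N$ and $P_N\nabla f(q')=q$. Put $\beta_k=\frac12\|b\|_{\operatorname{aff}(N,q')}$.

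Let $z=P_N(\nabla f(q)+w)$, where $w\in Y^\perp\setminus N^\perp$ is very small. On the five-dimensional space $Y^\perp/N^\perp$, the function $w'\mapsto D(z,P_N(\nabla f(z)+w'))$ is $C^1$ and strictly convex near $0$. Its level set at height $D(z,q)$ therefore bounds a smooth and strictly convex body containing $0$ in its interior. At the boundary point corresponding to $u\in N$, the outer normal is $u-z$ modulo $Y$.

The radial map and the Gauss map of this boundary are homeomorphisms onto a sphere. So we can choose $x_1=q,x_2,x_3$ corresponding to boundary points such that the functionals $\nabla f(x_j)-\nabla f(z)$ are independent on $\vec N$ and the vectors $x_j-z$ are independent modulo $Y$.

Since $q\in\Sigma$, Proposition 2.2(ii) gives points $\tilde x_j$, arbitrarily near $x_j$, which violate (7). The equations
$$D(\tilde z,\tilde x_1)=D(\tilde z,\tilde x_2)=D(\tilde z,\tilde x_3)$$
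are affine in $\tilde z$, with independent linear parts. So they have a solution $\tilde z$ near $z$. Let $H_k$ be the common value.

The four functionals $\nabla f(x_j)-\nabla f(z)$ and $\nabla f(q')-\nabla f(z)$ annihilate $Y$. They are independent, because $b\ne0$ vanishes on $\vec N$. Hence there is an operator $T$ near the identity such that the four corresponding functionals formed with $\tilde x_j$ and $\tilde z$ annihilate $TY$.

Replace each old $y_i$ by $\tilde z+T(y_i-x)$, so that $M_{k-1}$ becomes $\tilde z+TY$. Let $N_k$ be a flat near $N$ which contains this flat and the points $\tilde x_j$. Put $M_k=\operatorname{aff}(N_k,q')$, and replace $x$ by $q'$. Then $z_k=\tilde z$, and $z_k'$ is near $q$. All the requirements hold if $z$ is near enough to $q$ and the perturbation is small enough. This proves Claim 3.

Start with $x=0$ and a line $M_0$ through $0$, and apply Claim 3 repeatedly. By Claim 1, we can make the perturbations decrease so quickly that $x$ and every $y_i$ converge, and that the limits are affinely independent and satisfy all the conditions. □

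## 5. A Converse of the Strong Convergence Theorem

**Theorem 5.1.** *Let $X$ be infinite-dimensional, and let $f$ be a regular Legendre function which is not a quadric. Then there are a maximal monotone operator $A$ with a zero in $U$, a point $x\in U\cap\operatorname{cl}(\operatorname{dom}A)$, and positive numbers $s_k\to0$ such that:*

(i) *for every $k$ and every $t$ in a residual subset of $[s_k,2s_k]$, the sequence $(\operatorname{Res}^f_{(t/n)A})^nx$ is bounded but does not converge weakly;*

(ii) *problem (3) has two different integral solutions on $[0,\infty)$.*

**Proof.** Take the objects of Lemma 4.4. Let $Z$ be the common kernel of all the functionals $w_{kj}$, $\xi-\nabla f(z_k)$ and $\xi-\nabla f(z_k')$. Those with index greater than $k$ vanish on $\vec M_k$, and there are $5k$ others. Thus $\dim Z\ge k+1$ for every $k$. Lemma 4.3 therefore applies to $\Lambda=N_k+Z$, $z=z_k$ and $\kappa=\kappa(\beta_k)$. Let $\delta_k$ be the resulting constant.

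*The flats and the gates.* Put $L_0=M_0$ and $o=z_1$. Choose $\zeta_0\notin L_0^\perp$ with $\|\zeta_0\|\le\delta_1$. Suppose that we have a finite-dimensional flat $L_{2k-2}$ between $M_{k-1}$ and $M_{k-1}+Z$, and a functional $\zeta_{k-1}$ with $\|\zeta_{k-1}\|\le\delta_k$.

Let $\epsilon$ correspond to $\beta_k$ and $\delta_{k+1}$ in Lemma 4.2. Apply Lemma 4.3 with $L^-=L_{2k-2}$, $N=\operatorname{aff}(L^-\cup N_k)$ and $\zeta=\zeta_{k-1}$. It gives a flat $L_{2k-1}$, functionals $d_0,d_1$, and a gate $B_{2k-1}$ from $L_{2k-1}$ to $L_{2k-2}$.

Put $L_{2k}=\operatorname{aff}(L_{2k-1}\cup M_k)$. Apply Lemma 4.2 to $L_{2k-1}\subset L_{2k}$, the point $z_k'$, and the functionals $d_i+\nabla f(z_k)-\nabla f(z_k')$. By the Hahn–Banach theorem, these satisfy the required norm bounds after modification by elements of $L_{2k-1}^\perp$. We obtain
$$\zeta_k\in L_{2k-2}^\perp\setminus L_{2k}^\perp,\qquad\|\zeta_k\|\le\delta_{k+1},$$
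and a gate $B_{2k}$ from $L_{2k}$ to $L_{2k-1}$, whose accuracy will be fixed below. For $i=0,1$, put
$$y^i_{2k-1}=P_{L_{2k-1}}(\nabla f(z_k)+d_i),\qquad y^i_{2k}=P_{L_{2k}}(\xi+i\zeta_k),$$
the second formula being used also for $k=0$. By (12), $y_j^0\ne y_j^1$.

Choose $v_k\in\vec L_{2k}$ with $\langle\zeta_k,v_k\rangle=1$, and put
$$m_k(u)=\langle\nabla f(u)-\xi,v_k\rangle,\qquad F_k=\{p\in L_{2k}:\langle\zeta_k,p-o\rangle=0\}.$$
Trajectories of $B_{2k}$ from $y^i_{2k}$ end near $y^i_{2k-1}$. Trajectories of $B_{2k-1}$ from $y^0_{2k-1}$ end at points where $m_{k-1}>1$, and those from $y^1_{2k-1}$ end at a point where $m_{k-1}=0$.

By Lemmas 4.2(ii) and 4.3(iii), $B_j$ vanishes on $L_{2k}$ for $j\ge2k+2$, and $B_{2k+1}$ vanishes on $F_k$.

*The operator.* Put $B_0=0$. For positive numbers $\omega_j$ and $R_j$, define on $\bigcup_jL_j$
$$A_0p=\sum_{j\ge0}\big(\omega_jB_jp+R_j\,\partial d(\cdot,L_j)(p)\big),$$
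where all but finitely many subgradients are taken to be zero. The sums are finite, $A_0$ is monotone, and $0\in A_0o$. Let $A$ be any maximal monotone extension of $A_0$.

We have $x\in\operatorname{cl}(\operatorname{dom}A)$, and its orbits exist by Proposition 2.1. By (5) and (11), they satisfy $\|u_n\|\le\frac12$ and $\|\nabla f(u_n)\|\le r$. Each $u_n$ is continuous in $h$. This follows by induction, since monotonicity gives, for orbits with steps $h$ and $h'$,
$$\nu_{\mathbb B}(\|u_n-u_n'\|)\le\|\nabla f(u_{n-1})-\nabla f(u'_{n-1})\|+2r|h-h'|/h'.$$

At $p\in L_j$, the subdifferential of $d(\cdot,L_j)$ is the unit ball of $L_j^\perp$. So for $p\in L_j\cap\mathbb B$, formula (5) gives
$$\begin{aligned}D(p,u_n)-D(p,u_{n-1})&\le\langle\nabla f(u_{n-1})-\nabla f(u_n),p-u_n\rangle\\&\le h\big(\omega_j\langle B_jp,p-u_n\rangle+c_j-R_jd(u_n,L_j)\big)\\&\le h\big(C_j-R_jd(u_n,L_j)\big).\end{aligned}\tag{19}$$
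Here $c_j$ depends only on the choices with index less than $j$, and $C_j$ depends in addition on $\omega_jB_j$.

We shall choose times $t_j\downarrow0$ and tolerances $\eta_j,\varepsilon_j$. For $h\le t_j$, write
$$\mathcal O_j(h)=\{u_n:\lfloor t_j/h\rfloor\le n\le2t_j/h\}.$$

*Claim 1: The parameters can be chosen, with each $\varepsilon_j$ as small as we please once $\eta_j$ is known, so that for all $h\le t_j$:*

(A) *$\mathcal O_j(h)$ lies within $\varepsilon_j$ of a single point of $L_j$.*

(B) *If $j\ge1$ and $\mathcal O_j(h)$ lies within $\eta_j$ of $y_j^i$, then $\mathcal O_{j-1}(h)$ lies within $\varepsilon_{j-1}$ of the endpoint of a trajectory of $B_j$ from $y_j^i$.*

(C) *If $j=2k$, then $\|\nabla f(u)-\xi\|_{F_k}\le\varepsilon_j$ on $\mathcal O_j(h)$. If also $h=t_j$, then $\|\nabla f(u_1)-\xi\|_{L_j}\le\varepsilon_j$.*

At level $j$, make the following choices in order. Requirements involving $j-1$ are omitted when $j=0$.

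1. If $j\ge2$ is even, choose $B_j$ with accuracy $\eta_{j-1}/2$.
2. Choose $\eta_j<\frac13\|y_j^0-y_j^1\|$ as in Lemma 4.1, for both points $y_j^i$ and the tolerance $\varepsilon'_{j-1}$ of the previous level.
3. Choose $\omega_j$ with $c_j\le\omega_j\eta_j$ and $1/(\omega_j\eta_j)\le t_{j-1}/4$.
4. Choose $\varepsilon_j\le\min(\eta_j/2,2^{-j-2})$. Then choose $\varepsilon_j'\le\varepsilon_j/(4+8r)$ so small that, in $\mathbb B$, the inequalities $\|u-p\|\le\varepsilon_j'$ and $D(p,u')\le D(p,u)+\varepsilon_j'$ imply $\|u'-p\|\le\varepsilon_j$.
5. Choose $t_j\le t_{j-1}/4$ with $\omega_jt_j\le\eta_j$ and $2t_jC_j\le\varepsilon_j'$, and small enough for (20) below.
6. Choose $R_j\ge\omega_j/\eta_j$ with $R_jt_j\varepsilon_j'/2\ge D(o,x)+t_jC_j$.

Sum (19) with $p=o$. This shows that some $u_n$ with $1\le n\le\lfloor t_j/h\rfloor$ is within $\varepsilon_j'$ of $L_j$. Also by (19), once an iterate is within $\varepsilon_j'$ of a point $p\in L_j$, the later iterates up to time $2t_j$ are within $\varepsilon_j$ of $p$. This proves (A).

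For (B), apply Lemma 4.1 with $\tau=\omega_jh$, starting from the index $\lfloor t_j/h\rfloor$. The orbit comes within $\varepsilon'_{j-1}$ of an endpoint by the time $t_j+1/(\omega_j\eta_j)\le t_{j-1}/2$. The preceding observation, at level $j-1$, gives (B).

For (C), fix $K$ with $D(o,x)/K\le\varepsilon_j/2$. At every $p\in F_k$ with $\|p-o\|\le K$, the operator $A_0$ has a value whose norm is bounded in terms of $K$ and the choices preceding $t_j$. So (5) gives, for a constant $K'$ depending only on these,
$$\langle\nabla f(u_{n-1})-\nabla f(u_n),p-o\rangle\le D(o,u_{n-1})-D(o,u_n)+hK'.$$
Summing and taking the supremum over $p$, we find that for $nh\le2t_j$,
$$K\|\nabla f(u_n)-\xi\|_{F_k}\le D(o,x)+2t_jK'\le K\varepsilon_j,\tag{20}$$
provided that $t_j$ is small.

Finally, if $h=t_j$, then $u_1$ is within $\varepsilon_j'$ of some $p_0\in L_j$. Use (19) with $p=p_0+v$, where $v\in\vec L_j$ and $\|v\|\le\frac14$. It gives $\|\xi-\nabla f(u_1)\|_{L_j}\le4(t_jC_j+2r\varepsilon_j')\le\varepsilon_j$. This proves Claim 1.

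Let $\varphi_k(h)$ be the value at time $t_{2k}$ of the piecewise linear interpolation of $nh\mapsto m_k(u_n)$. It is continuous on $(0,t_{2k}]$, and it is a convex combination of values of $m_k$ on $\mathcal O_{2k}(h)$. For $\theta_k\in(0,\frac12)$, put
$$S_k^i=\{h\in(0,t_{2k}]:|\varphi_k(h)-i|<\theta_k\},\qquad i=0,1.$$

Recall that $\vec L_{2k}=\vec F_k\oplus\mathbb Rv_k$. Once $\eta_{2k}$ is known, choose first $\theta_k$ and then $\varepsilon_{2k}$ sufficiently small. By (A), (C), (10) and the uniform continuity of $\nabla f$, we then have $t_{2k}\in S_k^0$ and
$$h\in S_k^i\quad\Longrightarrow\quad\mathcal O_{2k}(h)\text{ lies within }\eta_{2k}\text{ of }y^i_{2k}.\tag{21}$$
We also arrange that $m_k$ varies by less than $\theta_k$ over distances at most $\varepsilon_{2k}$ in $\mathbb B$. Applying (B) twice now gives, for $k\ge1$,
$$h\in S_k^0\ \Longrightarrow\ \varphi_{k-1}(h)>1-\theta_{k-1},\qquad\qquad h\in S_k^1\ \Longrightarrow\ h\in S_{k-1}^0.\tag{22}$$

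*Claim 2: For each $k$, both $S_k^0$ and $S_k^1$ accumulate at $0$.* Fix $l>k$ and put $I=(0,t_{2l}]$. We have $t_{2l}\in S_l^0$, and (22) gives $\varphi_l(t_{2l+2})>1-\theta_l$. By the intermediate value theorem, both $S_l^0$ and $S_l^1$ meet $I$.

By (22) and the intermediate value theorem again, the same is true at index $l-1$, and so on down to $k$. Since $l$ is arbitrary, Claim 2 follows.

*Claim 3: Assertion (i) holds with $s_k=t_{2k}$.* By Claim 2, the open sets $\bigcup_{n\ge N}n\operatorname{int}S_k^i$ are dense in $(0,\infty)$. By Baire's theorem, as in Kingman's argument [11], a residual set of $t\in[s_k,2s_k]$ satisfies $t/n\in S_k^0$ for infinitely many $n$ and $t/n\in S_k^1$ for infinitely many $n$.

For such $t$, (21) shows that each of two disjoint closed balls contains infinitely many of the points $(\operatorname{Res}^f_{(t/n)A})^nx$. A weak limit would belong to both balls.

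*Claim 4: Assertion (ii) holds.* The proof of (A) uses only the bound $D(o,u_0)\le D(o,x)$, so it applies to every tail of an orbit. Thus, for small $h$ and every $t\ge2t_j$, the set $u^h([t,t+t_j/2])$ lies within $\varepsilon_j$ of a point of the compact set $L_j\cap\mathbb B$. Also, $u^h(t)\to x$ as $t\to0$, uniformly in $h$, by (5).

By the Arzelà–Ascoli argument, every sequence $h\to0$ has a subsequence along which $u^h$ converges locally uniformly to a continuous curve. By (5), this curve is an integral solution. Sequences taken from $S_0^0$ and from $S_0^1$ give solutions which differ at time $t_0$, by (21). □

## 6. Consequences of the Two Theorems

Propositions 2.1 and 2.2, together with Theorems 3.1 and 5.1, give the characterization announced in the introduction.

**Theorem 6.1.** *Let $f$ be a regular Legendre function on an infinite-dimensional reflexive Banach space. In (c)–(e), let $A$ range over all maximal monotone operators with a zero in $U$, and let $x$ range over $U\cap\operatorname{cl}(\operatorname{dom}A)$. The following are equivalent.*

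(a) *The function $f$ is a quadric.*

(b) *The Bregman distance satisfies (7) on $U^3$.*

(c) *For all $A$ and $x$, the limit (2) exists strongly and uniformly on some interval $[0,T]$ with $T>0$.*

(d) *For all $A$ and $x$, the limit (2) exists weakly for all sufficiently small $t>0$.*

(e) *For all $A$ and $x$, any two integral solutions of (3) agree on their common interval of definition.*

**Corollary 6.2.** *If these conditions hold, then $X$ is isomorphic to a Hilbert space. If $X$ is infinite-dimensional, uniformly convex and uniformly smooth, and $f=\frac1s\|\cdot\|^s$ with $s>1$, then they hold if and only if $s=2$ and $X$ is a Hilbert space.*

**Proof.** Let $f$ be a quadric, normalized so that $0\in U$, $f(0)=0$, $\nabla f(0)=0$ and $\rho(0)=1$. Expand $Q(\hat y,\hat y)=0$, using $Q(\hat0,\cdot)=T_0$. We obtain a quadratic form $q$, a linear form $\ell$ and a constant $c$ such that
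$$q(y)=f(y)\big(2+2\ell(y)+cf(y)\big),\qquad\rho(y)=Q(\hat y,(0,0,1))=1+\ell(y)+cf(y).$$
Since $\rho$ is continuous, so is $\ell$. Hence $q$ is bounded above and below by positive constants on a small sphere, and $\sqrt q$ is an equivalent Hilbert norm.

Moreover, $f(ty)/t^2\to q(y)/2$ as $t\to0$. For $f=\frac1s\|\cdot\|^s$, this forces $s=2$ and $\|\cdot\|^2=q$. Conversely, $\frac12\|\cdot\|^2$ is a quadric on a Hilbert space. □

In particular, for $1<p<\infty$ with $p\neq2$, no regular Legendre function on $\ell^p$ or $L^p(0,1)$ satisfies the conditions of Theorem 6.1. Smoothness does not help: they also fail for $\frac12\|x\|^2+\frac14\|x\|^4$ on $\ell^2$, whose restriction to a line through $0$ is a quartic polynomial. In the other direction, Theorem 3.1 gives a generation theorem on the Hilbert ball.

**Corollary 6.3.** *Let $X$ be a Hilbert space with open unit ball $U$. Let $f(x)=-\sqrt{1-\|x\|^2}$ for $\|x\|\le1$, and $f(x)=+\infty$ otherwise. If $A$ is maximal monotone and has a zero in $U$, then (2) exists strongly for all $t>0$, uniformly on bounded intervals, and defines a semigroup on $U\cap\operatorname{cl}(\operatorname{dom}A)$.*

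**Proof.** The function $f$ is a regular Legendre function whose graph lies on a sphere. For a zero $o\in U$, the quantity
$$D(o,u)=\frac{1-\langle o,u\rangle}{\sqrt{1-\|u\|^2}}-\sqrt{1-\|o\|^2}$$
is nonincreasing along orbits. So all orbits of a given point lie in one closed ball of radius less than $1$ about the origin, which is a regular set. Theorem 3.1 therefore applies with every $T$. The semigroup law follows from the uniqueness of integral solutions. □
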